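# How few observations suffice for almost optimal reward in deterministic MDPs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal observability problem asks for an observation function that fits a budget and keeps the expected reward of an MDP below a threshold. One observation per action always preserves the optimum. We determine how far this budget can be lowered when an additive constant may be lost. We consider strategies with unbounded memory, and deterministic unit-reward MDPs in which the in-degrees and the cost of one wrong action are bounded. Take all such MDPs whose shortest routes can be chosen from a given factor-closed language of growth rate $\mu$. With $B>\mu$ observations, the loss is bounded independently of the number $n$ of states. With $B<\mu$, some of these MDPs lose $\Omega(\log n)$ under every observation function. For grid mazes of fixed dimension, the threshold is the connective constant of the lattice, and the logarithmic bound is tight for $B\ge2$. In planar mazes, the worst-case loss with four, three, two and one observations is $0$, $\Theta(1)$, $\Theta(\log n)$ and $\Omega(n)$, respectively.

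## 1 Introduction

A designer who chooses an agent's sensors turns a Markov decision process (MDP) into a partially observable one (POMDP). Konsta, Lluch Lafuente and Matheja [8] formalized this task as the *optimal observability problem* (**OOP**) and proved it undecidable. They also gave a budget that always suffices for the optimal reward: let each state display the action that an optimal strategy takes there.

As an example, consider an agent dropped at a random cell of a planar maze. It can move *left*, *right*, *up* or *down*, and a move into a wall has no effect. The construction of [8] paints one of four arrows on every cell. Three symbols might seem enough for an agent with memory, because a shortest route never reverses its last step. But the agent does not know where it starts, and it is not told when it hits a wall. A single misunderstanding can make it misread everything that follows.

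Can it recover at a cost that is independent of the maze? Would two symbols do? We show that three observations cost a constant number of extra steps, whereas two cost $\Theta(\log n)$ in the worst maze with $n$ cells. The reason is that the growth rate of planar self-avoiding walks lies between 2 and 3.

**The problem.** We study the *loss* of a budget $B$, which is the least amount by which an **OOP** threshold must exceed the fully observable optimum to be feasible. Strategies may use unbounded memory, as in the general **OOP**. Our MDPs are deterministic and have unit rewards. They are also *bounded*: each state has boundedly many predecessors, and an action increases the distance to the goal by a bounded amount.

**Contributions.** Fix a factor-closed language of action words with growth rate $\mu$, and consider all bounded MDPs whose shortest routes can be chosen from it.

1. If $B<\mu$, the worst-case loss is $\Omega(\log n)$. It is $\Omega(n)$ for strategies that may not depend on the MDP (Section 3.2).
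2. If $B>\mu$, the loss is $O(1)$. One randomized strategy achieves this on the whole class (Section 4).
3. For mazes in $\mathbb Z^d$ with fixed $d\ge2$, the threshold is the connective constant $\mu_d$. Two observations always achieve loss $O(\log n)$ there, which matches the lower bound (Section 5).

**Related Work.** The closest work is [8], whose budget counts the actions used by an optimal strategy. We replace this count by the growth rate of its action words, and show that no smaller budget suffices in the worst case. Zvizdenco et al. [14] make the positional fragments of the **OOP** scale to larger instances. Chatterjee et al. [1] synthesize sensors for almost-sure reachability. We know of no earlier sharp bounds on the loss for history-dependent strategies.

Our threshold resembles the data-rate theorems of control theory [3,11,12], from which we borrow the ideas of counting control words and coding them in blocks. The coders that attain those rates can use memory or a clock. An observation function has neither. It must serve all initial states at once, and the agent's own mistakes determine which symbols it reads. Krieger's generator theorem [9] is an analogue for a static sensor without control.

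Gorain et al. [5] guide an agent through a graph of degree $\Delta$ using one-bit marks. Their oracle knows the starting node, and their bounds for distance $h$ are $O(h\log\Delta+\log^3\Delta)$ and $\Omega(h\log\Delta)$. In our setting the start is unknown and the bounds are additive. Further borrowed techniques are credited where they are used.

## 2 Preliminaries

### 2.1 Deterministic MDPs

All MDPs $M$ in this paper have finitely many states $S$, uniformly distributed initial states $I\neq\emptyset$, goal states $G$, and a fixed set $\mathit{Act}$ of $k$ actions. Action $a$ leads from $s$ to a single state $s\cdot a$. A run stops at the first goal state, and its reward is its number of steps. We assume that the distance $h(s)$ from $s$ to $G$ is finite for all $s$. Thus $\mathsf{MinExpRew}(M)$ is the average of $h$ over $I$.

A step *descends* if it decreases $h$. A *shortest-path strategy* $\sigma$ picks a descending action in each non-goal state. The *route* of $s$ is the word of $h(s)$ actions that $\sigma$ plays from $s$.

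**Definition 1 (Bounded MDPs).** An MDP is *$D$-bounded* if every state has at most $D$ predecessors other than itself, and $h(s\cdot a)\le h(s)+D$ for all $s$ and $a$.

**Definition 2 (Route Languages).** A *route language* is an infinite set $\mathcal L\subseteq\mathit{Act}^*$ that contains all factors (contiguous subwords) of its words. Its *growth rate* is
$$\mu=\lim_{\ell\to\infty}|\mathcal L\cap\mathit{Act}^\ell|^{1/\ell},$$
which exists by submultiplicativity. The class $\mathcal C(\mathcal L,D)$ consists of the $D$-bounded MDPs that have a shortest-path strategy with all routes in $\mathcal L$.

**Example 1.** Let $d\ge2$. A *grid maze* is a finite connected subgraph of $\mathbb Z^d$ with one goal state. The actions are the $2d$ unit steps, and an action without a corresponding edge leaves the state unchanged. We write $\mathcal G_d$ for this class. Grid mazes are $2d$-bounded, and their routes are self-avoiding walks. The growth rate of these walks is the *connective constant* $\mu_d$.

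### 2.2 Observations and Strategies

An *observation function* $\mathit{obs}$ with budget $B$ gives each non-goal state one of $B$ observations. Goal states show a separate symbol $\checkmark$. The resulting POMDP is $M\langle\mathit{obs}\rangle$.

A deterministic observation-based strategy maps observation histories to actions. We view a randomized strategy as a distribution over deterministic ones by tossing all coins in advance. By averaging, the infimum $\mathsf{MinExpRew}(M\langle\mathit{obs}\rangle)$ of the expected reward is the same for both kinds.

## 3 The Loss of an Observation Budget

### 3.1 Problem Statement

The *loss* of a run $s_0,\dots,s_t$ ending in a goal is
$$t-h(s_0)=\sum_{i<t}\bigl(1+h(s_{i+1})-h(s_i)\bigr).\tag{1}$$
A run that never reaches a goal has infinite loss. In a $D$-bounded MDP, descending steps contribute $0$ to (1), and all other steps contribute between $1$ and $D+1$.

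**Definition 3 (Loss of a Budget).** Let
$$\mathsf{Loss}(M,B)=\min_{\mathit{obs}}\mathsf{MinExpRew}(M\langle\mathit{obs}\rangle)-\mathsf{MinExpRew}(M),$$
where $\mathit{obs}$ has budget $B$. For a class $\mathcal C$, let $\mathsf{Loss}_{\mathcal C}(n,B)$ be the largest loss of an MDP in $\mathcal C$ with at most $n$ states.

The **OOP** instance $(M,B,\tau)$ has a solution exactly if $\tau\ge\mathsf{MinExpRew}(M)+\mathsf{Loss}(M,B)$. By [8], the loss is $0$ for $B\ge k$.

**Theorem 1 (Threshold).** *Fix a route language $\mathcal L$ with growth rate $\mu$ and integers $B,D\ge1$. Let $\mathcal C=\mathcal C(\mathcal L,D)$.*

*(a) If $B<\mu$, then $\mathsf{Loss}_{\mathcal C}(n,B)=\Omega(\log n)$. Moreover, every fixed randomized strategy has expected loss $\Omega(n)$ on some $M\in\mathcal C$ with at most $n$ states, under every observation function with budget $B$.*

*(b) If $B>\mu$, then $\mathsf{Loss}_{\mathcal C}(n,B)=O(1)$. One randomized strategy achieves this bound on all of $\mathcal C$, with only the observation function depending on $M$.*

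Our lower bounds hold when all non-goal states are initial. Our upper bounds hold for every set of initial states.

**Example 2.** The maze benchmarks of [8] are solved there with four observations. Their routes change action at most twice, so they lie in a language with $\mu=1$. Hence two observations give bounded loss for all sizes.

The bound on the cost of a wrong action cannot be dropped. Take three initial states that reach the goal by three different actions, and let all wrong actions lead to the far end of a long path with a constant route. Then $\mu=1$, but two of the initial states share an observation if $B=2$, so the loss is $\Omega(n)$.

### 3.2 The Lower Bound

A *corridor MDP* is a disjoint union of paths, each ending in a goal. In every non-goal state, exactly one action moves one step forward. Each other action stays or moves one step back. A segment of $\ell$ consecutive non-goal states *spells* the word of their forward actions.

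An agent that crosses a segment quickly yields a short description of this word. Most words have no such description.

**Lemma 1.** *Let $1\le B<\lambda$. There is an $\varepsilon>0$ such that the following holds for all large $\ell$ and all $W\subseteq\mathit{Act}^\ell$ with $|W|\ge\lambda^\ell$. For each $w\in W$, take a segment spelling $w$ in a corridor MDP with observations in $\{1,\dots,B\}$. The MDPs may be equal or different. Then every strategy, started at a uniform state of a uniformly chosen segment, has expected loss at least $\varepsilon^2\ell/2$.*

*Proof.* Choose $\varepsilon\in(0,1)$ so small that
$$\lambda':=B\,(kBe^2/\varepsilon^2)^{\varepsilon}<\lambda.$$
It suffices to treat deterministic strategies. Fix an integer $0\le r\le\varepsilon\ell$. Call $w$ *fast* if the run that starts $r$ steps into its segment has loss less than $\varepsilon\ell$.

Such a run passes the forward end of the segment within $T=\lfloor(1+\varepsilon)\ell\rfloor$ steps. Up to that point, exactly $\ell-r$ steps reach a new minimum of $h$, and their actions are $w_{r+1},\dots,w_\ell$. Hence $w$ is determined by:

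- its first $r$ letters;
- the observations read before passing the end of the segment, padded to length $T$, which determine the actions played;
- the set of the $\ell-r$ times at which a new minimum is reached.

We have $T\le2\ell$ and $T-(\ell-r)\le2\varepsilon\ell$, so $\binom{T}{\ell-r}\le(e/\varepsilon)^{2\varepsilon\ell}$. The number of fast words is therefore at most
$$k^{\varepsilon\ell}B^{(1+\varepsilon)\ell}(e/\varepsilon)^{2\varepsilon\ell}=(\lambda')^\ell,$$
which is at most $|W|/2$ for large $\ell$. The starting offset is at most $\varepsilon\ell$ with probability at least $\varepsilon$. So the loss is at least $\varepsilon\ell$ with probability at least $\varepsilon/2$. ∎

*Proof (of Theorem 1(a)).* Choose $B<\lambda<\mu$ and let $W=\mathcal L\cap\mathit{Act}^\ell$. For $w\in W$, let $M_w$ be a single corridor that spells $w$, with all other actions being self-loops. These MDPs and their disjoint union belong to $\mathcal C(\mathcal L,1)$.

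The union has at most $(\ell+1)k^\ell$ states and, by Lemma 1, loss $\Omega(\ell)$. Taking the largest $\ell$ with $(\ell+1)k^\ell\le n$ proves the first claim.

For the second claim, let $\ell=n-1$, and give each $M_w$ the observation function that is best for the fixed strategy. By Lemma 1, the expected loss on some $M_w$ is $\Omega(n)$. ∎

## 4 Bounded Loss Above the Threshold

We cut the routes into blocks of constant length, and let the observations in each block encode the actions for the next one. An agent that knows its current block of actions, and where the block begins, can then continue without loss. It guesses this information, which succeeds with constant probability. The difficulty is to detect wrong guesses quickly, using checks that cost nothing after a correct guess.

### 4.1 A Code That Exposes Misreadings

A confused agent may read the symbols of a block in the wrong order, repeat some, and mix them with symbols from elsewhere. Let $[B]=\{1,\dots,B\}$. A *substitution* is a map $\Phi\colon[B]^L\to[B]^L$ in which each output coordinate is a constant or a copy of an input coordinate, and at least one is a copy.

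**Lemma 2.** *Let $1\le\lambda<B$. For every large multiple $L$ of $B$ and every set $Q$ with $1\le|Q|\le\lambda^L$, there are disjoint nonempty sets $C_m\subseteq[B]^L$, for $m\in Q$, with the following property. For every $m$ and every substitution $\Phi\ne\mathrm{id}$, some $x\in C_m$ satisfies $\Phi(x)\notin C$, where $C=\bigcup_{m'}C_{m'}$.*

This is a weak form of tamper detection, and we obtain it from a random code, as is usual for such properties [7]. The proof is in Appendix A.1.

Suppose now that $B>\mu$, and choose $\mu<\lambda<B$. Fix a large multiple $L\ge D+2$ of $B$ such that Lemma 2 applies to
$$Q=W\times\{0,1\},\qquad W=\mathcal L\cap\mathit{Act}^L.$$
The extra bit will expose cycles. A *cube* is a word $zzz$ with $z$ nonempty. Let $t_0t_1t_2\cdots$ be the Thue–Morse sequence, a binary sequence with no cube as a factor [13].

### 4.2 The Observation Function and the Strategy

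**Observation function.** Let $M\in\mathcal C(\mathcal L,D)$ with shortest-path strategy $\sigma$. For a state $u$ with $h(u)=jL$, the *lane* of $u$ is the set of states from which $\sigma$ reaches $u$ in $1,\dots,L$ steps. The nonempty lanes partition $S\setminus G$, and each has at most $LD^L$ states. A state $s$ in the lane of $u$ has *position*
$$\mathrm{pos}(s)=L+1-\bigl(h(s)-h(u)\bigr)\in\{1,\dots,L\}.$$

The *message* of the lane is $m(u)=(w_u,t_j)$. Here $w_u$ consists of the first $L$ actions of the route of $u$. If $u$ is a goal, $w_u\in W$ is arbitrary.

Choose $x_u\in C_{m(u)}$ uniformly and independently for all lanes. For $s$ in the lane of $u$, let $\mathit{obs}(s)$ be the symbol of $x_u$ at position $\mathrm{pos}(s)$.

**Strategy.** The agent repeats the following *trial* until it reaches a goal.

1. Choose $r\in\{0,\dots,L-1\}$ and $w\in W$ uniformly. Play $r$ uniformly random actions. Start with an empty list of bits.
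2. Perform a *round*: play $w$, and let $y\in[B]^L$ consist of the observations made just before each of the $L$ actions.
3. If $y\notin C$, end the trial. Otherwise, $y\in C_{(w',b)}$ for a unique pair $(w',b)$. Append $b$ to the list.
4. If the list contains a cube, end the trial. Otherwise, set $w:=w'$ and go to step 2.

This strategy does not depend on $M$.

### 4.3 Analysis

*Proof (of Theorem 1(b)).* Fix an initial state. We bound the expected loss over the agent's coins and the words $x_u$.

*Number of trials.* Suppose that a trial starts at $s$. With probability at least $\delta=1/(Lk^{2L})$, all of the following hold: $r=h(s)\bmod L$, the $r$ actions follow $\sigma$, and $w$ consists of the next $L$ actions of $\sigma$ (unless a goal has been reached).

In that case, every round follows $\sigma$ through one lane and decodes the correct word for the next round. The recorded bits form a reversed factor of the Thue–Morse sequence, so they contain no cube. The trial therefore reaches a goal, whatever the words $x_u$ are. Hence the number $J$ of trials satisfies
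$$\Pr[J\ge i]\le(1-\delta)^{i-1}.\tag{2}$$

*Repetitions.* For fixed $\mathit{obs}$, the pair (state, word) at the start of a round determines the bit it records and the next pair. Suppose that a pair first recurs after $q$ rounds of a trial. The trial is then periodic from that pair on, and the bits of $3q$ rounds form a cube. Consequently,
$$\text{each pair starts at most three rounds of a trial.}\tag{3}$$
In particular, every trial is finite. By (2), a goal is reached almost surely.

*Clean and dirty rounds.* A round is *complete* if it reads $L$ non-goal states $s_1,\dots,s_L$. Only the last round of the run can be incomplete. A complete round is *clean* if all $s_i$ lie in one lane and $\mathrm{pos}(s_i)=i$ for all $i$. Otherwise, it is *dirty*. Let $Z$ be the number of dirty rounds.

The first $L-1$ steps of a clean round descend. If another clean round follows in the same trial, the last step descends as well. Indeed, it changes $h$ by an amount in $[-1,D]$ that is congruent to $-1$ modulo $L$, and $D\le L-2$. So at most $Z+J$ clean rounds contain a non-descending step. Counting also the dirty rounds, the opening moves of the trials and an incomplete round, (1) gives
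$$\text{loss}\le(D+1)(L+1)(Z+J+1).\tag{4}$$

*Revealing the codewords.* We reveal $x_u$ only when a dirty round first visits the lane of $u$. The run can be simulated from the coins and the revealed words. Step 1 ignores observations, and a clean round decodes $m(u)$ regardless of $x_u$. At the start of each round, the unrevealed words are therefore still independent and uniform, given the simulated past.

Call a dirty round *revealing* if it visits a lane whose word $x_u$ has not been revealed. Its states $s_1,\dots,s_L$ are determined by the past, because $w$ is fixed before the round begins. Pick one such lane and condition also on the words of all other lanes. Then $y=\Phi(x_u)$ for a fixed substitution $\Phi$, and $\Phi\ne\mathrm{id}$ since the round is dirty. By Lemma 2, a revealing round ends the trial with conditional probability at least $\eta=B^{-L}$.

Let $K_i$ be the number of revealing rounds in trial $i$, with $K_i=0$ for $i>J$. Let $K=\sum_iK_i$. Given $J\ge i$, the variable $K_i$ is dominated by a geometric variable with parameter $\eta$, whose second moment is at most $2/\eta^2$. By (2) and Minkowski's inequality,
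$$\|K\|_2\le\frac{\sqrt2}{\eta}\sum_{i\ge1}(1-\delta)^{(i-1)/2}\le\frac{2\sqrt2}{\delta\eta},\qquad\|J\|_2\le\frac{\sqrt2}{\delta}.$$

*Counting dirty rounds.* At most $LK$ lanes are ever revealed, and they contain at most $L^2D^LK$ states. Every dirty round starts in one of these states. By (3) and the Cauchy–Schwarz inequality,
$$\mathbb E[Z]\le3|W|L^2D^L\,\mathbb E[JK]\le\frac{12\,|W|L^2D^L}{\delta^2\eta}.$$

By (4), the expected loss is bounded by a constant that depends only on $\mathcal L$, $B$ and $D$. We average over the initial states and fix a choice of the words $x_u$ that is at least as good as the mean. ∎

## 5 Tight Bounds for Grid Mazes

For grid mazes, we also determine the order of the loss below the threshold.

**Theorem 2 (Grid Mazes).** *For fixed $d\ge2$ and $B$,*
$$\mathsf{Loss}_{\mathcal G_d}(n,B)=\begin{cases}O(1)&\text{if }B>\mu_d,\\ \Theta(\log n)&\text{if }2\le B<\mu_d,\\ \Omega(n)&\text{if }B=1.\end{cases}$$

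The first case follows from Theorem 1(b) and Example 1. We prove the remaining bounds next.

### 5.1 Lower Bounds

A *bridge* is a self-avoiding walk whose first coordinates $z_0,\dots,z_\ell$ satisfy $z_0<z_i\le z_\ell$ for all $i\ge1$. A concatenation of bridges is a bridge.

**Proposition 1 (Hammersley and Welsh [6]; see [10, Sect. 3.1]).** *The number $b_\ell$ of $\ell$-step bridges from the origin of $\mathbb Z^d$ satisfies $b_\ell^{1/\ell}\to\mu_d$.*

Let $B<\mu_d$. Concatenate all $\ell$-step bridges and put the goal at the end. This path is both a grid maze and a corridor MDP. It has at most $\ell(2d)^\ell+1$ states and, by Lemma 1, loss $\Omega(\ell)$. This proves the bound $\Omega(\log n)$.

For $B=1$, take the straight line $\{-2m,\dots,2m\}$ with goal $0$, and fix a deterministic strategy. For $1\le i\le m$, the runs from $i$ and $-i$ play the same actions until one reaches the goal. Until then, they stay $2i$ apart. The other run thus has loss at least $2i$. Averaging over the $4m$ initial states gives loss at least $m/4$.

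### 5.2 Two Observations Achieve Logarithmic Loss

Here the strategy may depend on the maze. The agent identifies its state by reading logarithmically many random bits, and then follows a shortest path. Distinguishing states by random labels is a known idea from automata learning [4]. We also need the agent to reach new labels at constant speed. For this we label the distance layers periodically, in the spirit of [2]:

| $\rho=h(s)\bmod 9$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $\mathit{obs}(s)$ | 1 | 0 | 1 | 1 | 1 | $*$ | 0 | 0 | 0 |

States with $\rho=5$ are *free*. Their observations are independent fair bits. *Room $j$* consists of the states with $9j+2\le h\le9j+8$.

A *probe* has two phases. Let $m=2$ if it starts at observation $0$, and $m=4$ otherwise.

1. Play uniformly random actions. Stop after one leaves the observation unchanged, or after $m$ actions.
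2. Take the actions of phase 1 that changed the observation, and play their opposites in reverse order. Stop early after an action that leaves the observation unchanged.

A probe takes at most eight steps. The next lemma, proved in Appendix A.2, shows that probes can change rooms only towards the goal.

**Lemma 3.** *Fix any observations for the free states. A probe that starts in room $j$ reaches the goal or ends in a room $j'\le j$. With probability at least $k^{-4}$, it strictly decreases $h$.*

*Proof (of the bound $O(\log n)$ in Theorem 2).* Let $R=\lceil4\log_2n\rceil+4$ and $T=2(R+1)k^{28}$. An *attempt* plays $0$, $1$ or $2$ uniformly random actions, with the number chosen uniformly, and then performs $7T$ probes. The *explorer* repeats attempts. Let $\tau_s$ be the first time at which the explorer started at $s$ has reached the goal or has visited $R$ distinct free states.

*The explorer is fast.* Fix the observations. With probability at least $1/(3k^2)$, the opening moves of an attempt end in a room or at the goal. By Lemma 3, each subsequent group of seven probes reaches a lower room or the goal with conditional probability at least $k^{-28}$, and it never ends in a higher room.

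By Markov's inequality, with probability at least $1/2$ the $T$ groups reach the goal or descend by $R+1$ rooms. In the latter case they cross $R$ rooms completely, and so visit $R$ distinct free states. Hence
$$\mathbb E[\tau_s]\le6k^2(2+56T)=O(\log n).$$

*The explorer learns its state.* Now fix the coins, and run the explorer from $s$ and from $s'$. Call $(s,s')$ *confused* if $\tau_s$ is finite and the two runs have equal observations up to time $\tau_s$, but are in different states at that time.

Reveal the bit of a free state when either run first visits it. While their observations agree, the runs play the same actions, so they stay together if they ever meet. Whenever they are in different states and a bit is revealed, the new observations agree with conditional probability at most $1/2$.

For a confused pair, neither run is at the goal at time $\tau_s$. Thus at least $R$ bits have been revealed, at no fewer than $R/2$ different times. The pair is therefore confused with probability at most $2^{-R/2}$. Some pair is confused with probability at most $n^22^{-R/2}\le1/4$.

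*Fixing the choices.* The average of $\tau_s$ over $I$ exceeds twice its expectation with probability at most $1/2$. So we can fix observations and coins such that no pair is confused and this average is $O(\log n)$.

The final strategy follows the explorer until only one current state is consistent with its observations. It then takes a shortest path. From $s$, it switches or reaches the goal by time $\tau_s$. Each earlier step contributes at most $2$ to (1), so the loss is at most $2\tau_s$. ∎

### 5.3 Planar Mazes

**Corollary 1.** *The worst-case loss in planar grid mazes is as follows. The same bounds hold if mazes must be induced subgraphs of $\mathbb Z^2$, that is, if walls occupy whole cells.*

| Budget $B$ | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|
| $\mathsf{Loss}_{\mathcal G_2}(n,B)$ | $\Omega(n)$ | $\Theta(\log n)$ | $\Theta(1)$ | $0$ |

*Proof.* The case $B\ge4$ is from [8]. The case $B=1$ was shown for a line, which is an induced subgraph.

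Let $B=3$. A self-avoiding walk never reverses a step, and it never makes three consecutive left turns or three consecutive right turns. Hence $\mu_2\le25^{1/3}<3$, and the loss is $O(1)$. In the maze formed by the goal and its four neighbours, two neighbours share an observation but need different actions. Its loss is at least $1/4$.

Let $B=2$. The upper bound is from Section 5.2. For the lower bound, write $\mathsf r,\mathsf u,\mathsf d$ for right, up and down. Consider the words over these actions that start with $\mathsf{rr}$ and avoid the factors $\mathsf{ud}$, $\mathsf{du}$, $\mathsf{urd}$ and $\mathsf{dru}$. They are closed under concatenation. They trace induced paths, because the parts of the path in adjacent columns share exactly one row.

Each such word has at least two one-letter extensions, including the one by $\mathsf r$. It has three if it ends in $\mathsf{rr}$. So it has at least nine three-letter extensions, and there are at least $9^{\lfloor(\ell-2)/3\rfloor}$ words of length $\ell$. Since $9^{1/3}>2$, Lemma 1 applies to their concatenation and gives loss $\Omega(\log n)$. ∎

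## 6 Conclusion and Future Work

For bounded deterministic MDPs with unit rewards, and strategies with unbounded memory, the budget of one observation per action can be lowered to any integer above the growth rate of the routes. The cost is an additive constant. Below the growth rate, the worst-case loss is at least logarithmic. In grid mazes with at least two observations, this order is exact.

We have not treated the critical case $B=\mu$, and the constants in our upper bounds are very large. It also remains open whether constant memory suffices above the threshold, and what replaces the growth rate when moves can fail at random.

## A Appendix

### A.1 Proof of Lemma 2

Let $X\subseteq[B]^L$ consist of the words in which every symbol occurs $L/B$ times. It is the largest of at most $(L+1)^B$ composition classes, so $|X|\ge B^L/(L+1)^B$. All its words have the same sum of symbols. For $i\ne j$, the fraction of $x\in X$ with $x_i\ne x_j$ is
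$$\frac{L-L/B}{L-1}\ge\frac12.$$

Independently for each $x\in X$, discard $x$ with probability $1/2$, and otherwise put it into a uniformly chosen set $C_m$. Fix $m$ and $\Phi\ne\mathrm{id}$.

*Case 1: $\Phi$ is not a permutation of the coordinates.* Let $c_i$ be the number of copies that $\Phi$ makes of coordinate $i$. We have $1\le\sum_ic_i\le L$. If all $c_i$ were equal, they would all be $1$, and $\Phi$ would be a permutation. So $c_i\ne c_j$ for some $i,j$.

If $x_i\ne x_j$, swapping these two symbols changes the sum of the symbols of $\Phi(x)$ by $(c_i-c_j)(x_j-x_i)\ne0$. At least one of the two words is thus mapped outside $X$. Hence at least $|X|/4$ words $x\in X$ satisfy $\Phi(x)\notin X$. Each lies in $C_m$ independently with probability $1/(2|Q|)$.

*Case 2: $\Phi$ permutes the coordinates.* Then $\Phi$ permutes $X$. It moves at least half of $X$, since it copies some coordinate $j$ to a position $i\ne j$. A cycle of length $c\ge2$ contains at least $c/3$ disjoint pairs $(x,\Phi(x))$, so there are at least $|X|/6$ disjoint pairs in total. Each satisfies $x\in C_m$ and $\Phi(x)\notin C$ independently with probability $1/(4|Q|)$.

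In both cases, the required word fails to exist with probability at most
$$\exp\Bigl(-\frac{|X|}{24|Q|}\Bigr)\le\exp\Bigl(-\frac{(B/\lambda)^L}{24(L+1)^B}\Bigr).$$
There are at most $\lambda^L(L+B)^L$ pairs $(m,\Phi)$. For large $L$, a union bound shows that some outcome works for all of them. In particular, every $C_m$ is then nonempty. ∎

### A.2 Proof of Lemma 3

A grid maze is bipartite and has one goal, so every edge changes $h$ by exactly one. Both claims hold for a probe that reaches the goal, and we ignore such probes below.

Call an edge *silent* if its endpoints have the same observation, and *visible* otherwise. The table in Section 5.2 gives three facts:

1. Every silent edge lies inside a room.
2. All edges at states with $\rho\in\{3,7\}$ are silent.
3. A visible edge at a state with $\rho\in\{3,\dots,7\}$ has both endpoints at $\rho\in\{4,5,6\}$.

*Where the probe ends.* An action that changes the observation traverses an edge, and its opposite undoes it. If phase 1 uses no silent edge, phase 2 therefore returns exactly to the start.

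Otherwise, phase 1 traverses $i\le m-1$ visible edges and then a silent edge $e$, which lies in a room by fact 1. If $i=0$, the probe ends in its starting room.

If $i\ge1$, fact 2 shows that $e$ is not entered from $\rho\in\{3,7\}$. So $e$ leads to a state with $\rho\in\{3,\dots,7\}$. Phase 2 consists of visible edges, possibly followed by one blocked action or silent edge. By facts 1 and 3, it stays in the room of $e$.

It remains to show that this room is not above room $j$. A path of visible edges from room $j$ to a higher room passes through a state of room $j$ with $\rho=8$. By fact 2, it must start at such a state, and it needs at least three edges. But a probe that starts at $\rho=8$ has $m=2$, and thus $i\le1$.

*Progress.* With probability at least $k^{-4}$, all actions of phase 1 descend. By the table, a descending path from a state in a room meets a silent edge after at most one visible edge if it starts at observation $0$. It does so after at most three visible edges if it starts at observation $1$. Phase 1 therefore consists of $i$ visible edges and one silent edge, and decreases $h$ by $i+1$. Phase 2 has at most $i$ steps, so $h$ decreases overall. ∎
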